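# A Short Proof of the Geiger–Heckerman Characterization of the Dirichlet Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof that global and local parameter independence, assumed in both directions of a two-way table, force a Dirichlet prior. The proof solves no functional equation, treats all table sizes at once, and does not need a density.

## 1 Introduction

Bayesian methods for learning belief networks require a prior on the parameters of each candidate structure. It is customary to assume that the parameters of different nodes are independent (global independence), and that so are the parameters of one node under different states of its parents (local independence) [SL90]. It is also customary to choose Dirichlet priors. Geiger and Heckerman [GH95, GH97] discovered that the first custom dictates the second, provided that equivalent structures stand for the same hypothesis.

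In statistical terms their result concerns a random table $\theta=\{\theta_{ij}\}$, $1\le i\le k$, $1\le j\le n$, whose entries are positive and sum to 1. Write

$$\theta_{i\cdot}=\sum_j\theta_{ij},\qquad \theta_{\cdot j}=\sum_i\theta_{ij},\qquad \theta_{j|i}=\frac{\theta_{ij}}{\theta_{i\cdot}},\qquad \theta_{i|j}=\frac{\theta_{ij}}{\theta_{\cdot j}}.$$

The table is determined by its row totals $\theta_{I\cdot}=\{\theta_{i\cdot}\}_i$ and the proportions $\theta_{J|i}=\{\theta_{j|i}\}_j$ within each row. It is equally determined by its column totals $\theta_{\cdot J}=\{\theta_{\cdot j}\}_j$ and the proportions $\theta_{I|j}=\{\theta_{i|j}\}_i$ within each column. The result says that if both descriptions consist of independent parts, and $\theta$ has a positive pdf, then $\theta$ is Dirichlet.

The original proof equates two factorizations of the pdf and reduces the resulting functional equation to differential equations. The regularity this requires was studied by Járai [Ja98]. Bobecka and Wesołowski [BW09] removed the density assumption by factoring moments instead, and Massam and Wesołowski [MW16] extended the moment method to families of directed graphs. Related characterizations appear in [RS07, SW14].

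Our contribution is a simpler proof. Like [BW09, MW16] we use moments, but we only ask how one or two further observations change a prediction. This viewpoint comes from Johnson's "sufficientness" argument [Jo32], as presented by Zabell [Za82]. Section 2 states the theorem, Section 3 recalls what it means for learning, and Section 4 compares the proof with earlier ones. The complete proof is in the appendix.

## 2 Background and Technical Summary

We call a pair $(i,j)$ a *cell* and denote cells by $a,b,c,d$. For a vector $x$ indexed by cells, $|x|$ is the sum of its coordinates. The vector $e_a$ has a 1 in cell $a$ and 0 elsewhere. We write $x\propto y$ when $x$ is a positive multiple of $y$.

Given a positive vector $\alpha$, the table $\theta$ is *Dirichlet* with parameter $\alpha$ if its pdf on the simplex is

$$\frac{\Gamma(|\alpha|)}{\prod_a\Gamma(\alpha_a)}\prod_a\theta_a^{\alpha_a-1}. \tag{1}$$

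Such a table is well known to have the independence properties described above. We prove the converse.

**Theorem 1** *Let $k,n\ge2$, and let $\theta=\{\theta_{ij}\}$ be a $k\times n$ table of positive random variables with sum 1 that is not almost surely constant. Suppose that each of the two families*

$$\{\theta_{I\cdot},\theta_{J|1},\dots,\theta_{J|k}\}\qquad\text{and}\qquad\{\theta_{\cdot J},\theta_{I|1},\dots,\theta_{I|n}\}$$

*is mutually independent. Then $\theta$ is Dirichlet.*

A table with a pdf is not constant, so this statement contains the main theorem (Theorem 2) of [GH95].

For a table $r$ of nonnegative integers, define

$$\theta^r=\prod_a\theta_a^{r_a},\qquad m(r)=E[\theta^r],\qquad p_a(r)=\frac{m(r+e_a)}{m(r)}. \tag{2}$$

Since the $\theta_a$ are positive and sum to 1, the same is true of the coordinates of $p(r)=\{p_a(r)\}_a$. Under multinomial sampling, $p_a(r)$ is the probability that the next case falls in cell $a$, given a database with counts $r$.

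The proof has three steps.

1. Moving a case along a row or column that misses $c$ does not change the prediction for $c$. Such moves connect all cells other than $c$.
2. Hence $p(r)$ responds to one new case as though it were the vector of relative frequencies of some imaginary counts $\alpha(r)$.
3. Two new cases can be entered in either order, and this forces $\alpha(r)=\alpha(0)+r$.

The moments of $\theta$ are then those of Eq. 1.

## 3 Implications For Learning

The consequences are those drawn in [GH95, GH97]. For two discrete variables $s$ and $t$, the two families in Theorem 1 are the parameters of the networks $s\to t$ and $t\to s$. If these networks stand for the same hypothesis, they share one prior on $\theta$. Global and local independence in both then leave only two options for a prior on positive tables: a Dirichlet distribution, or a point mass, which no data can change.

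For variables $u_1,\dots,u_l$, it suffices to assume parameter independence in the two complete networks with orders $(u_1,\dots,u_l)$ and $(u_l,u_1,\dots,u_{l-1})$ [GH97]. Let the rows be the joint states of $u_1,\dots,u_{l-1}$ and the columns be the states of $u_l$. The members of the first family in Theorem 1 are functions of disjoint groups of parameter vectors of the first network, and so they are independent. The same holds for the second family and the second network. Thus the theorem applies.

The proof also shows why one equivalent sample size must serve the whole domain. A case in cell $a$ multiplies the predicted probability of every other cell by a single factor $q$, which does not depend on $a$ (Eq. 5). The equivalent sample size is $q/(1-q)$.

## 4 Discussion

Equating the row and column factorizations, whether of the pdf or of the moments, produces an equation in $k+n+2$ unknown functions. The present proof never forms this equation. It uses independence for one row or column at a time, and the unknown factor cancels at once (Eq. 3). What remains is a comparison of proportional vectors. There is no regularity theory, no separate treatment of binary variables, and no need to identify the marginal and conditional laws and then reassemble them. The only outside facts used are the Cauchy–Schwarz inequality, the normalizing constant in Eq. 1, and the fact that moments determine a distribution on a compact set.

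Several ingredients have precedents. The use of moments for this theorem is found in [BW09, MW16]. The conclusion of Lemma 2 is a one-step form of Johnson's postulate that the prediction for a cell depends only on its own count and the sample size. Exchanging two observations to tie together successive predictions is also part of the Johnson–Zabell argument [Za82], and the factor $q$ is known in inductive logic as the relevance quotient [Co79]. We do not invoke Johnson's theorem. Lemmas 3 and 4 replace it, and they avoid its preliminary step of proving that predictions are linear in the counts at each sample size.

What is offered here is the two-move argument of Lemma 2 together with this short ending. Our account of [BW09] follows [MW16]. We have not consulted the texts of [BW09, RS07, SW14], and so we claim no priority for any individual step.

## Appendix: Proof

Throughout, $\theta$ satisfies the assumptions of Theorem 1, $r$ is any table of nonnegative integers, and $m$ and $p$ are given by Eq. 2.

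### Invariance from Independence

**Lemma 2** *For each cell $c$, the value $p_c(r+e_a)$ is the same for all cells $a\ne c$.*

**Proof:** Let $i$ be a row that does not contain $c$. The vector $\theta_{J|i}$ is independent of the collection formed by $\theta_{i\cdot}$ and the entries outside row $i$, because these are functions of $\theta_{I\cdot}$ and the $\theta_{J|h}$ with $h\ne i$. Write $\theta^r=UV$, where $U=\prod_j\theta_{j|i}^{r_{ij}}$ is a function of $\theta_{J|i}$ and $V$ is a monomial in that collection. For $a=(i,j)$ we have $\theta_a=\theta_{j|i}\theta_{i\cdot}$, and so

$$p_c(r+e_a)=\frac{E[U\theta_{j|i}]\;E[V\theta_{i\cdot}\theta_c]}{E[U\theta_{j|i}]\;E[V\theta_{i\cdot}]}=\frac{E[V\theta_{i\cdot}\theta_c]}{E[V\theta_{i\cdot}]}. \tag{3}$$

The right side does not involve $j$. Thus $p_c(r+e_a)$ is unchanged when $a$ moves along a row that misses $c$. By symmetry, it is unchanged when $a$ moves along a column that misses $c$.

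Since $k,n\ge2$, we can fix a cell $d$ whose row and column both miss $c$. Let $a\neq c$. If the row of $a$ misses $c$, move along it to the column of $d$, and then along that column to $d$. Otherwise the column of $a$ misses $c$, and we move along it to the row of $d$, and then along that row to $d$. Either way, $p_c(r+e_a)=p_c(r+e_d)$. □

### One New Case

**Lemma 3** *For each $r$ there is a positive vector $\alpha(r)$ such that*

$$p(r)\propto\alpha(r)\qquad\text{and}\qquad p(r+e_a)\propto\alpha(r)+e_a\quad\text{for every cell } a. \tag{4}$$

**Proof:** Let $v_c$ be the common value in Lemma 2. For $a\ne c$, Eq. 2 gives

$$p_a(r)\,v_c=\frac{m(r+e_a+e_c)}{m(r)}=p_c(r)\,v_a .$$

Hence $v_c/p_c(r)$ is a positive number $q=q(r)$ that does not depend on $c$. So $p(r+e_a)$ agrees with $q\,p(r)$ outside cell $a$. Since its coordinates sum to 1,

$$p(r+e_a)=q\,p(r)+(1-q)\,e_a\qquad\text{for every } a. \tag{5}$$

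Choose a cell $b$ for which $\theta_b$ is not almost surely constant. As $\theta^r>0$, the Cauchy–Schwarz inequality $m(r+e_b)^2\le m(r)\,m(r+2e_b)$ is strict. Therefore

$$0<p_b(r+e_b)-p_b(r)=(1-q)\,(1-p_b(r)),$$

and so $q<1$. By Eq. 5, the vector $\alpha(r)=\frac{q}{1-q}\,p(r)$ satisfies Eq. 4. □

### Two New Cases

**Lemma 4** *For every cell $a$, we have $\alpha(r+e_a)=\alpha(r)+e_a$.*

**Proof:** By Eq. 4, both sides are proportional to $p(r+e_a)$. Thus for each $a$ there is a $t_a>0$ with $t_a\,\alpha(r+e_a)=\alpha(r)+e_a$. Take $b\ne a$. Applying Eq. 4 at $r+e_a$ and at $r+e_b$ gives

$$\alpha(r)+e_a+t_a e_b\;\propto\;p(r+e_a+e_b)\;\propto\;\alpha(r)+e_b+t_b e_a .$$

The table has at least four cells, so there is a cell $c$ other than $a$ and $b$. In that cell the two outer vectors have the same positive coordinate $\alpha_c(r)$. Being proportional, they are equal. Comparing them in cell $b$ gives $t_a=1$. □

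### The Joint Distribution

Put $\alpha=\alpha(0)$. Lemma 4 gives $\alpha(r)=\alpha+r$, so $p(r)\propto\alpha+r$ by Eq. 4. That is,

$$m(r+e_a)=\frac{\alpha_a+r_a}{|\alpha|+|r|}\;m(r).$$

Starting from $m(0)=1$, induction on $|r|$ yields

$$E[\theta^r]=\frac{\Gamma(|\alpha|)}{\Gamma(|\alpha|+|r|)}\prod_a\frac{\Gamma(\alpha_a+r_a)}{\Gamma(\alpha_a)} .$$

These are the moments of the pdf in Eq. 1. By the Weierstrass theorem, polynomials are uniformly dense in the continuous functions on the closed simplex, so two distributions on it with the same moments coincide. Hence $\theta$ is Dirichlet with parameter $\alpha$, and Theorem 1 is proved. □
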